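# A SQUARE-ROOT LAW FOR REGULAR NONLINEAR RUNGE-KUTTA METHODS OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit nonlinear Runge-Kutta methods are considered for autonomous systems of $d$ ordinary differential equations. A method is called regular if its increment functions are semialgebraic, and are bounded and Lipschitz continuous in the computed function values, uniformly in the step size. Let $\nu_d(p)$ be the least number of function evaluations per step for a regular method of order $p$. For each $d$ and all sufficiently large $p$, we prove that

$$\bigl(\sqrt{d/2}-2\bigr)p\le \nu_d(p)\le\bigl(\sqrt{d/2}+5\bigr)p .$$

Thus a cost proportional to the order, which Brent obtained for a single equation, is possible in every fixed dimension, and the best constant of proportionality for regular methods is $\sqrt{d/2}+O(1)$. The upper bound comes from explicit methods in which the same evaluations improve both the solution and an approximation to the Jacobian. The lower bound allows the evaluation points to depend on all earlier function values. It rests on a result about the integration of polynomials, which is proved separately.

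## 1. Introduction

Consider the initial value problem

$$dx/dt=g(x),\qquad x(0)=x_0\in\mathbb R^d. \tag{1.1}$$

A classical (linear) explicit Runge-Kutta method of order $p\ge5$ needs more than $p$ evaluations of $g$ per step (Butcher [6]). Extrapolation gives even order $p$ with $p^2/4+1$ evaluations [8], and the recent construction of He and Huang [9] has the same leading term.

Brent [3, Theorem 8.1] found that nonlinear formulae do much better when $d=1$. From his zero-finding methods he derived explicit Runge-Kutta methods of order $2\nu-1$ with $\nu$ evaluations, and Werschulz [15] proved this order maximal. The derivation reduces (1.1) to a quadrature, which cannot be done for a general system, and Brent doubted that his methods had a counterpart for systems. Werschulz [16] studied the complexity of Taylor series methods and linear Runge-Kutta methods for systems. Izgin, Ketcheson and Meister [10] give order conditions for methods with solution-dependent coefficients.

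In this paper we determine how the cost of high order depends on the dimension. We consider *regular* methods, defined precisely in Section 2. Their formulae are semialgebraic, so they may use arithmetic operations, roots and comparisons. They also satisfy a uniform Lipschitz condition, so errors of size $\delta$ in the values of $g$ change a step of length $h$ by $O(h\delta)$. Let $\nu_d(p)$ be the least number of evaluations for a regular method of order $p$ in dimension $d$. Our main result is the following.

**THEOREM 1.1.** *For each $d\ge1$ there is a number $p_0(d)$ such that, for all $p\ge p_0(d)$,*

$$\bigl(\sqrt{d/2}-2\bigr)p\le \nu_d(p)\le\bigl(\sqrt{d/2}+5\bigr)p. \tag{1.2}$$

The constant has a simple interpretation. After $\nu$ evaluations we may hope to know the $d$ columns of the Jacobian along the solution to order $\nu/d$. An error of order $s$ can then be reduced by $\nu/d$ orders, using about $\min(s,p-s)$ further evaluations. Summing these costs suggests

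$$\frac{\nu^2}{2d}\approx\int_0^p\min(s,p-s)\,ds=\frac{p^2}{4}.$$

We have to show both that this rate can be sustained and that no regular method does appreciably better.

Several ingredients of the construction are familiar. We use deferred correction [7], Newton-like iteration for collocation equations and power series [4], [11], the recovery of a Jacobian from earlier function values [5], and error correction by the adjoint equation [14]. The two halves of our methods resemble the two groups of stages in [9]. Dimensions of spaces of stage errors are used to obtain order barriers for linear methods in [1].

The methods are described in Section 2. Section 3 contains the result on polynomials which is needed for the lower bound. The two inequalities in (1.2) are proved in Sections 4 and 5, which are independent of each other. Section 6 gives some consequences, and shows that the lower bound is false without the Lipschitz condition. Throughout, we count only evaluations of $g$, and the results are asymptotic in $p$.

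## 2. The methods

An explicit method with $\nu$ stages has the form

$$y_j=x_0+h\,\phi_j(h,k_1,\dots,k_{j-1})\quad(1\le j\le\nu+1),\qquad k_j=g(y_j)\quad(1\le j\le \nu), \tag{2.1}$$

and its result is $x_1=y_{\nu+1}$. The functions $\phi_j$ may depend on $d$ and $x_0$, but not on $g$. The method has *order* $p$ (meaning at least $p$) if $x_1=x(h)+O(h^{p+1})$ as $h\to0+$, for every $C^\infty$ function $g$ with $g(x_0)\ne0$. It is *regular* if the following conditions hold.

**(R1)** Each $\phi_j$ is semialgebraic. That is, its graph is a finite union of sets defined by finitely many real polynomial equations and inequalities.

**(R2)** Every nonzero $k\in\mathbb R^d$ has a neighbourhood $\Omega$ such that each $\phi_j(h,\cdot)$ is defined, bounded and Lipschitz continuous on $\Omega^{j-1}$, uniformly for small $h>0$.

All linear explicit methods are regular. So are the Runge-Kutta methods obtained from the explicit formulae in [3, Section 6], whose $\phi_j$ are algebraic, independent of $h$, and analytic near $(k,\dots,k)$ for $k\neq0$.

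To describe our methods, put

$$z(\tau)=\frac{x(h\tau)-x_0}{h},\qquad G(y)=g(x_0+hy),\qquad J(\tau)=G'(z(\tau)).$$

Then $z'=G(z)$ and $z(0)=0$, and we need $z(1)$ with error $O(h^p)$. We assume that $p$ is large compared with $d$.

### The parameters

Let $\kappa=\sqrt d+3$ and, for $s\ge0$,

$$\omega(s)=\max\{0,\min(s,p-s)\},\qquad q(s)=\Bigl(2\int_0^s\omega\Bigr)^{1/2}. \tag{2.2}$$

Define integers

$$s_0=\lceil\kappa\rceil,\qquad s_{a+1}=s_a+\lfloor q(s_a)/\kappa\rfloor,\qquad r_a=s_{a+1}-s_a+1. \tag{2.3}$$

Let $a_0$, $B$ and $A$ be the first indices for which $r_{a_0}\ge\kappa^2$, $s_B\ge p/2$ and $s_A\ge p$ respectively. Since $q(s)=s$ for $s\le p/2$, the $s_a$ increase strictly, $a_0<B$, and $a_0$ and $s_{a_0}$ depend only on $d$.

Most evaluations are made in *sweeps* $a=0,\dots,A-1$. Sweep $a$ has $n_a$ evaluations, where

$$n_a=s_a+r_a\quad(a<B),\qquad n_a=p-s_a\quad(a\ge B). \tag{2.4}$$

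Number these evaluations consecutively, and let $I_a$ be the set of numbers belonging to sweep $a$. Let $N$ be the least integer greater than $s_B$ and prime to $d$. We write $\gamma$ for a node of the $N$-point Gauss rule on $[0,1]$, and $W(\gamma)$ for its weight.

Evaluation $i$ has a *direction* $e_i$ and a *node* $c_i$. The $e_i$ run cyclically through the $d$ coordinate vectors. In the sweeps $a\ge B$, the $c_i$ run cyclically through the $N$ Gauss nodes. In the sweeps $a<B$, the $c_i$ are fixed points of $[0,1]$, all different from each other and from the Gauss nodes. Since $n_a\le N$, the nodes of any one sweep are distinct.

For a vector $v$, let $[v]$ be obtained by replacing each component by the nearest number in $[-\varepsilon,\varepsilon]$. The constant $\varepsilon=\varepsilon(d,p)>0$ is chosen in Lemma 4.2. Finally, $\delta_c$ denotes the unit mass at $c$, $\lambda_c$ denotes Lebesgue measure on $[c,1]$, and we define the vector-valued measures

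$$\sigma_a=\sum_{i\in I_a}e_i\delta_{c_i}\quad(B\le a<A),\qquad\sigma_A=0.$$

### The method $M(d,p)$

The matrix polynomials $J_a$ used here are defined after step 5.

**1.** For $a=0,\dots,a_0$, compute a polynomial $Z_a$ by Picard iteration. Start with $Z=0$, and repeat the following $s_a+1$ times: interpolate $G(Z(\tau))$ at $s_a+1$ fixed points of $[0,1]$, and replace $Z$ by the integral of the interpolant from $0$ to $\tau$.

**2.** For $a=0,\dots,B-1$, evaluate

$$k_i=G(Y_i),\qquad Y_i=Z_a(c_i)+h^{s_a}e_i\qquad(i\in I_a). \tag{2.5}$$

If $a\ge a_0$, set $Z_{a+1}=Z_a+h^{s_a}P$, where $P$ has degree at most $n_a$, $P(0)=0$, and

$$P'(c_i)-J_a(c_i)\bigl(P(c_i)-e_i\bigr)=\bigl[h^{-s_a}(k_i-Z_a'(c_i))\bigr]\qquad(i\in I_a). \tag{2.6}$$

**3.** At each Gauss node, evaluate $k(\gamma)=G(Y(\gamma))$. Here $Y(\gamma)=Z_B(\gamma)-h^{s_B}e_i/W(\gamma)$ if $\gamma=c_i$ with $i\in I_B$, and $Y(\gamma)=Z_B(\gamma)$ otherwise. With $f(\gamma)=W(\gamma)(k(\gamma)-Z_B'(\gamma))$, set

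$$X_B=Z_B(1)+\sum_\gamma f(\gamma),\qquad \mu_B=h^{s_B}\sigma_B+\sum_\gamma f(\gamma)\lambda_\gamma. \tag{2.7}$$

**4.** For $a=B,\dots,A-1$, let $L_i$ $(i\in I_a)$ be the Lagrange polynomials for the nodes of sweep $a$. Find vectors $v_i$ $(i\in I_a)$ from the linear equations

$$v_i-\sum_{j\in I_a}\Bigl(\int_{c_j}^1L_i\Bigr)J_a(c_j)v_j=e_i+\Bigl[h^{-s_a}\!\int L_i\,d(\mu_a-h^{s_{a+1}}\sigma_{a+1})-e_i\Bigr]. \tag{2.8}$$

Evaluate $f_i=G(Y(c_i)+h^{s_a}v_i)-k(c_i)$, and set

$$X_{a+1}=X_a+\sum_{i\in I_a}f_i,\qquad \mu_{a+1}=h^{s_{a+1}}\sigma_{a+1}+\sum_{i\in I_a}\bigl(f_i-h^{s_a}J_a(c_i)v_i\bigr)\lambda_{c_i}. \tag{2.9}$$

**5.** Set $x_1=x_0+hX_A$.

### The approximate Jacobians

Suppose $a_0\le a<A$, and let $a'=\min(a,B)$. An earlier sweep $b$ is *usable* if

$$r_a\le s_b\le s_{a'}-r_a\qquad\text{or}\qquad B\le b<a. \tag{2.10}$$

Each $i\in I_b$ supplies a pair of vectors $(v_i,w_i)$. In the first case of (2.10) they are

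$$v_i=h^{-s_b}(Y_i-Z_{a'}(c_i)),\qquad w_i=h^{-s_b}(k_i-Z_{a'}'(c_i)). \tag{2.11}$$

In the second case, $v_i$ is given by (2.8) and $w_i=h^{-s_b}f_i$.

For each of the $d$ directions, select $r_a$ evaluations from usable sweeps which have that direction and distinct nodes. Lemma 4.1 shows that this is possible, and the selection is made in advance. Let $J_a$ be the matrix polynomial of degree less than $r_a$ such that

$$J_a(c_i)\bigl(e_i+[v_i-e_i]\bigr)=[w_i] \tag{2.12}$$

for the selected $i$.

### Comments on $M(d,p)$

Step 2 improves the solution on the whole interval. The deliberate displacements in (2.5) cost one order per sweep. In return, each evaluation yields a column of $J$ at its node, once the solution is known well enough to form (2.11).

Step 4 improves only the value at $\tau=1$. The remaining error is represented by $\mu_a$, of which only $p-s_a$ moments matter. The term $\sigma_{a+1}$ leaves a prescribed error for the next sweep to remove, and so forces that sweep to evaluate $G$ in the desired directions.

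The brackets have no effect for smooth $g$ and small $h$. They are needed for (R2).

## 3. A result on the integration of polynomials

Let $F$ be a field of characteristic zero. For $\alpha\in F[\tau]$ and $Q\in F[\tau,\sigma]$, define by formal integration

$$V\alpha(\tau)=\int_0^\tau\alpha(\sigma)\,d\sigma,\qquad V_Q\alpha(\tau)=\int_0^\tau Q(\tau,\sigma)\alpha(\sigma)\,d\sigma.$$

The operator $V$ is injective, and $V^j=V_Q$ for $Q=(\tau-\sigma)^{j-1}/(j-1)!$. If $x\ne y$, then

$$\det\Bigl(\int_y^x t^{i+j}\,dt\Bigr)_{0\le i,j<K}\ne0, \tag{3.1}$$

because an affine change of variable reduces the matrix to the Hilbert matrix.

When we apply the next theorem, $T_l$ will be the set of abscissae of a block of consecutive stages. Condition (iii) expresses the fact that the block sees a kernel only through its values on $T_l\times T_l$.

**THEOREM 3.1.** *Suppose $1\le b\le K$, $m\ge 0$ and $m+4K<p$. Let $X_0\supseteq\dots\supseteq X_L$ be subspaces of $F[\tau]$. For $l=1,\dots,L$, let $T_l\subset F$ have at most $b$ elements, and let $S_l$ be a space of polynomials of degree at most $m$, with $\dim S_l\le b$. Suppose that*

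*(i) $S_l\cap X_l=0$;*

*(ii) $V_QS_l\subseteq X_{l-1}$ whenever $Q$ has total degree at most $4K$;*

*(iii) $V_QS_l\subseteq X_l$ if, in addition, $Q$ vanishes on $T_l\times T_l$.*

*Then*

$$\sum_{l=1}^L\dim S_l\le\frac pK\Bigl(b+\frac L2\Bigr). \tag{3.2}$$

**PROOF.** Fix $l$, and let $\ell_x$ $(x\in T_l)$ be the Lagrange polynomials for $T_l$. Subtracting from $Q$ its interpolant on $T_l\times T_l$, and using (iii), we obtain

$$V_Q\alpha\equiv\sum_{x,y\in T_l}Q(x,y)\,\ell_xV(\ell_y\alpha)\pmod{X_l} \tag{3.3}$$

for $\alpha\in S_l$ and $\deg Q\le4K$. Call $l$ *diagonal* if $\ell_xV(\ell_y\alpha)\in X_l$ for all $\alpha\in S_l$ and all $x\ne y$ in $T_l$.

Suppose that $l$ is diagonal. By (3.3), $V^{2i}S_l\subseteq X_l$ for $1\le i\le2K$. It follows that the sum

$$S_l+V^2S_l+\dots+V^{4K}S_l$$

is direct. Indeed, in a relation $\sum V^{2i}\alpha_i=0$ we may cancel the lowest power of $V$ which occurs. This puts the first nonzero $\alpha_i$ in $X_l$, contrary to (i). All polynomials in the sum have degree less than $p$, so $\dim S_l\le p/(2K)$. Thus the diagonal indices contribute at most $pL/(2K)$ to (3.2).

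For each other index $l$, choose $\alpha_l\in S_l$, points $x\ne y$ of $T_l$, and a linear functional $\psi_l$ on $F[\tau]$ which vanishes on $X_l$, such that $\psi_l(\ell_xV(\ell_y\alpha_l))=1$. Write $f_l=\ell_x$ and $\tilde f_l=\ell_y$. For $0\le i,j<K$, define polynomials and functionals

$$P_{l,i}=\tau^iV(\tilde f_l\alpha_l),\qquad \psi_{l,j}(P)=\psi_l\bigl(f_lV(\tau^jP)\bigr).$$

Changing the order of integration gives $\psi_{l,j}(P_{l',i})=\psi_l(V_Q\alpha_{l'})$, where

$$Q(\tau,\sigma)=f_l(\tau)\tilde f_{l'}(\sigma)\int_\sigma^\tau t^{i+j}\,dt,\qquad\deg Q\le4K.$$

If $l'>l$, this value is zero by (ii). If $l'=l$, it is $\int_y^xt^{i+j}dt$ by (3.3). Hence the matrix of these values is block triangular, and it is nonsingular by (3.1).

The $P_{l,i}$ are therefore linearly independent. Their degrees are less than $p$, so at most $p/K$ indices are not diagonal. These contribute at most $pb/K$ to (3.2). ∎

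## 4. Order and cost of the methods

We use the notation of Section 2. Two lemmas show that $M(d,p)$ is well-defined and regular, and we then establish its order.

**LEMMA 4.1.** *The selection of evaluations for (2.12) is possible. For fixed $d$, the method $M(d,p)$ uses at most $(\sqrt{d/2}+4.1)p+O(\log p)$ evaluations.*

**PROOF.** The derivative $q'=\omega/q$ is nonincreasing and lies in $[0,1]$, and $q(s)=p/\sqrt2$ for $s\ge p$. From (2.3) and (2.4),

$$\kappa\bigl(q(s_{b+1})-q(s_b)\bigr)\le q'(s_b)q(s_b)=\omega(s_b)\le n_b. \tag{4.1}$$

Fix $a\ge a_0$ and put $r=r_a$. Then $r\ge\kappa^2\ge s_0$ and, since $\kappa\ge4$,

$$r_a\le s_{a'}\le s_B<N. \tag{4.2}$$

The first $s_b$ which is at least $r$ is at most $2r$. Summing (4.1), we find that the usable sweeps of the first kind in (2.10) contain at least $\kappa(q(s_{a'})-3r)$ evaluations. Those of the second kind contain at least $\kappa(q(s_a)-q(s_{a'}))$. If the actual numbers are $N_1$ and $N_2$, then $q(s_a)\ge\kappa(r-1)$ gives

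$$N_1+N_2\ge\kappa(\kappa-3)r-\kappa^2=dr+3\sqrt d\,r-\kappa^2\ge d(r+1).$$

The evaluations of each kind are numbered consecutively, and $N$ is prime to $d$. Thus each direction occurs with at least

$$\lfloor N_1/d\rfloor+\min\{N,\lfloor N_2/d\rfloor\}\ge r$$

distinct nodes.

To count the evaluations, let $\Delta_a=s_{a+1}-s_a$. We have $A=O(\log p)$, since the $s_a$ grow geometrically up to $p/2$ and thereafter $\Delta_a\ge p/(2\kappa)-1$. As $q'$ is nonincreasing,

$$\sum_{a<A} q'(s_a)\Delta_a\le q(p)+\max_a\Delta_a\le(1+1/\kappa)\,p/\sqrt2.$$

Also $\omega(s_a)\le\kappa q'(s_a)(\Delta_a+1)$, so $\sum_{a<A}\omega(s_a)\le(\kappa+1)p/\sqrt2+\kappa A$.

The terms $r_a$ in (2.4) add at most $s_B+B$ evaluations. Step 3 adds $N\le s_B+d$, and step 1 adds a number depending only on $d$. Since $s_B\le5p/8$ and $4/\sqrt2+5/4<4.1$, the result follows. ∎

In the rest of this section $d$ and $p$ are fixed, and $O$ refers to $h\to0$.

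**LEMMA 4.2.** *If $\varepsilon$ is sufficiently small, then $M(d,p)$ is well-defined and regular.*

**PROOF.** Treat the values of $G$ as independent variables in a bounded set, and let $0<h\le1$.

If the brackets on its left side vanish, (2.12) is Lagrange interpolation for each column of $J_a$. For small $\varepsilon$ it therefore has a uniformly bounded inverse, and the coefficients of $J_a$ are at most a constant times $\varepsilon$. The systems (2.6) and (2.8) are nonsingular when $J_a=0$, so they too have uniformly bounded inverses for small $\varepsilon$. The choice of $\varepsilon$ depends only on $d$ and $p$. Thus the method is well-defined, and (R1) is clear.

Say that a quantity has *class* $s$ if it is uniformly bounded and has Lipschitz constant $O(h^{-s})$ with respect to the values of $G$. If $v$ has class $0$, then $[h^{-s}v-e]$ has class $s$ for any constant vector $e$. If $v$ has class $s$, then $h^sv$ has class $0$. Class $s$ is preserved by sums, products, brackets, and the solution of linear systems with uniformly bounded inverses.

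It follows by induction on $a$ that $J_a$, the polynomial $P$ in (2.6), and the vectors $v_i$ in (2.8) have class $s_a$. Wherever they enter $Z_{a+1}$, $\mu_{a+1}$ or an evaluation point, they are multiplied by $h^{s_a}$. Hence all evaluation points, the $X_a$, and the coefficients of $Z_a$ and $\mu_a$ have class $0$. This proves (R2). ∎

**THEOREM 4.1.** *For each $d$ and all sufficiently large $p$, the method $M(d,p)$ is regular, has order $p$, and uses at most $(\sqrt{d/2}+5)p$ evaluations.*

**PROOF.** Only the order remains to be proved. Call a function of $\tau$ and $h$ *graded* if its $j$-th derivative with respect to $\tau$ is $O(h^j)$ on $[0,1]$, for every $j\ge0$. Products of graded functions are graded. Interpolation of a graded function at $n$ fixed nodes has error $O(h^n)$, and the $N$-point Gauss rule has error $O(h^{2N})=O(h^p)$.

The functions $z'$ and $J/h$ are graded. So is the matrix $\Psi$ defined by $\Psi'=-\Psi J$, $\Psi(1)=I$. Also $G''=O(h^2)$ on bounded sets. For a vector-valued measure $\mu$, put $\langle\mu\rangle=\int\Psi J\,d\mu$. Then, for any vector $v$,

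$$\Psi(c)v=v+\langle v\lambda_c\rangle. \tag{4.3}$$

We prove by induction that

$$\deg Z_a\le s_a+1,\qquad Z_a(0)=0,\qquad Z_a'=z'+O(h^{s_a+1})\qquad(a\le B), \tag{4.4}$$

$$z(1)=X_a+\langle\mu_a\rangle+O(h^p),\qquad\mu_a=h^{s_a}(\sigma_a+O(h))\qquad(B\le a\le A), \tag{4.5}$$

and that, for $i\in I_a$ with $B\le a<A$,

$$v_i=e_i+O(h),\qquad f_i=h^{s_a}J(c_i)v_i+O(h^{s_a+s_B}). \tag{4.6}$$

Measures are estimated in total variation. Each Picard iteration gains one order, so (4.4) holds for $a\le a_0$.

*The Jacobian.* Suppose that we have reached sweep $a\ge a_0$. Every pair from a usable sweep $b$ satisfies

$$v_i=e_i+O(h),\qquad w_i=J(c_i)v_i+O(h^{r_a}). \tag{4.7}$$

For $b\ge B$ this follows from (4.6) and (4.2). For $b<B$, Taylor's theorem gives

$$k_i-z'(c_i)=J(c_i)(Y_i-z(c_i))+O(h^{2s_b}). \tag{4.8}$$

Replacing $z$ by $Z_{a'}$ introduces an error $O(h^{s_{a'}+1})$, so (4.7) follows from (2.10).

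By (4.7), the brackets in (2.12) are inactive for small $h$, and the Taylor polynomial of $J$ of degree $r_a-1$ satisfies (2.12) with residual $O(h^{r_a})$. Hence

$$J_a=J+O(h^{r_a}),\qquad\text{and in particular }J_a=O(h). \tag{4.9}$$

*Step 2.* The argument of the bracket in (2.6) is $O(h)$, so for small $h$ that equation reads

$$Z_{a+1}'(c_i)=k_i+J_a(c_i)(Z_{a+1}(c_i)-Y_i).$$

By (4.2), (4.9) and (4.8) with $b=a$, the function $z$ satisfies this equation with residual $O(h^{s_a+r_a})$. So does its Taylor polynomial of degree $n_a=s_a+r_a$. The system has a bounded inverse and $s_a+r_a=s_{a+1}+1$, so (4.4) holds for $a+1$.

*Step 3.* Write $Z=Z_B$. By (4.4), $Z'$ differs from the Taylor polynomial of $z'$ of degree $s_B$ by a polynomial of degree at most $s_B$ with coefficients $O(h^{s_B+1})$. Thus $Z'$ is graded, and so is $h(z-Z)$. Differentiating $\Psi(z-Z)$ gives

$$z(1)-Z(1)=\int_0^1\Psi\,\{z'-Z'-J(z-Z)\}\,d\tau,$$

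and the integrand is graded. At a Gauss node, the expression in braces equals

$$k(\gamma)-Z'(\gamma)+J(\gamma)(Z(\gamma)-Y(\gamma))+O(h^{2s_B}).$$

The Gauss rule therefore gives

$$z(1)=Z(1)+\sum_\gamma\Psi(\gamma)f(\gamma)+\langle h^{s_B}\sigma_B\rangle+O(h^p).$$

Since $f(\gamma)=O(h^{s_B+1})$, (4.5) for $a=B$ follows from (4.3).

*Step 4.* By (4.5), the argument of the bracket in (2.8) is $O(h)$. With (4.9) this gives $v_i=e_i+O(h)$. Since $Y(c_i)=z(c_i)+O(h^{s_B})$, Taylor's theorem gives the rest of (4.6).

Equation (2.8) now says that $\mu_a$ and

$$h^{s_{a+1}}\sigma_{a+1}+h^{s_a}\sum_{i\in I_a}\bigl(v_i\delta_{c_i}-J_a(c_i)v_i\lambda_{c_i}\bigr)$$

agree on polynomials of degree less than $n_a=p-s_a$. Both measures are $O(h^{s_a})$, and $\Psi J$ is graded, so their images under $\langle\cdot\rangle$ differ by $O(h^p)$. By (4.6), (4.3) and $s_a+s_B\ge p$,

$$\langle h^{s_a}v_i\delta_{c_i}\rangle=\Psi(c_i)f_i+O(h^p)=f_i+\langle f_i\lambda_{c_i}\rangle+O(h^p).$$

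Hence $X_a+\langle\mu_a\rangle=X_{a+1}+\langle\mu_{a+1}\rangle+O(h^p)$. Moreover, (4.2), (4.6) and (4.9) give

$$f_i-h^{s_a}J_a(c_i)v_i=O(h^{s_a+r_a})=O(h^{s_{a+1}+1}).$$

This proves (4.5) for $a+1$ and completes the induction.

Finally $\mu_A=O(h^p)$, so $X_A=z(1)+O(h^p)$ and $x_1=x(h)+O(h^{p+1})$. ∎

## 5. A lower bound for all regular methods

Fix a regular method (2.1) with $\nu$ stages and order $p$, in dimension $d\ge2$. We may take $x_0=0$. Of the notation introduced for $M(d,p)$, only $\omega$ is retained.

The plan is to study how perturbations of $g$ appear at the stages. We define an increasing sequence of subspaces $E_m$ of a $\nu$-dimensional space, and show that the sequence must grow quickly while its dimension is small.

### Expansions in the step size

We use the following form of Puiseux's theorem with parameters. *If $f(g,h)$ is bounded and semialgebraic on $\Gamma_0\times(0,h_0)$, where $\Gamma_0$ is an open ball in a Euclidean space, then there are a ball $\Gamma\subseteq\Gamma_0$, an integer $n\ge1$ and $\eta_0>0$ such that $f(g,\eta^n)$, for $\eta>0$, extends analytically to $\Gamma\times(-\eta_0,\eta_0)$.* This follows from Pawłucki [13], after using cell decomposition [2] to make $f$ analytic on a smaller product.

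Let $g$ range over the polynomial vector fields of degree at most $p$ which are close to the constant field $(1,0,\dots,0)$. By (R1) and (R2), the components of $y_j/h$ are bounded semialgebraic functions of $h$ and the coefficients of $g$. Choose $\Gamma$ and $n$ which serve for all of them.

Let $F$ be the field of quotients of real analytic functions on $\Gamma$, and let $\mathcal O=F[[h^{1/n}]]$. For formal series, $O(h^m)$ means divisible by $h^m$, and $o(h^m)$ means divisible by $h^{m+1/n}$. We regard $y_j$ as an element of $h\mathcal O^d$, and $\xi(\tau)=x(h\tau)$ as a series in $h$ with coefficients in $F[\tau]^d$. The method has order $p$ for every $g\in\Gamma$, so

$$y_{\nu+1}-\xi(1)=O(h^{p+1}). \tag{5.1}$$

Let $\mathcal G_m$ be the set of pairs $(\alpha,\zeta)\in F[\tau]\times F^\nu$ for which some scalar power series $w\in\mathcal O[[y]]$, in $d$ variables, satisfies

$$w(\xi)=h^m(\alpha+o(1)),\qquad w(y_j)=h^m(\zeta_j+o(1))\quad(1\le j\le\nu). \tag{5.2}$$

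Then $\mathcal G_m$ is a vector space over $F$, $\mathcal G_m\subseteq\mathcal G_{m+1}$, and $\deg\alpha\le m$ in (5.2). With componentwise multiplication, $\mathcal G_m\mathcal G_{m'}\subseteq\mathcal G_{m+m'}$.

We need coordinates along and across the solution. Its first component $x^1(t)$ has a compositional inverse in $F[[t]]$. Let $T(y)$ be this inverse evaluated at $y^1$, and put

$$u_l(y)=y^l-x^l(T(y))\qquad(2\le l\le d).$$

Then $T(\xi)=h\tau$, $u_l(\xi)=0$, and the gradients $\nabla u_l(0)$ are linearly independent. Define $\tau_j$ and $u_{jl}$ in $F$ by

$$T(y_j)=h(\tau_j+o(1)),\qquad u_l(y_j)=h(u_{jl}+o(1)).$$

For $f\in F[\tau]$ of degree at most $m$, the series $h^mf(T/h)$ and $u_l$ show that

$$\bigl(f,(f(\tau_j))_j\bigr)\in\mathcal G_m,\qquad\bigl(0,(u_{jl})_j\bigr)\in\mathcal G_1. \tag{5.3}$$

Given $w\in\mathcal O[[y]]$ and $e\in\mathbb Q^d$, let $\partial$ denote differentiation with respect to $g$ in the direction $we$. More precisely, $\partial=\sum_\iota(we)_\iota\,\partial/\partial g_\iota$, where $\iota$ indexes the coefficients of a vector field of degree at most $p$. This is a derivation of $\mathcal O$, which we extend by treating $\tau$ and $y$ as constants. It annihilates $h^{1/n}$, so it preserves the relations $O(h^m)$ and $o(h^m)$.

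**LEMMA 5.1.** *Suppose that $w$ satisfies (5.2) with $m<p$. Then*

$$\partial\xi=h^{m+1}(e\,V\alpha+o(1)),\qquad\partial y_j=O(h^{m+1})\quad(1\le j\le\nu+1).$$

*If $\zeta_1=\dots=\zeta_{j-1}=0$, then $\partial y_j=o(h^{m+1})$.*

**PROOF.** Terms of $w$ of degree greater than $p$ in $y$ or in $h$ affect neither the hypothesis nor the conclusion, so we discard them. Differentiating $\xi=hVg(\xi)$ gives

$$\partial\xi=hV\bigl(w(\xi)e+g'(\xi)\partial\xi\bigr),$$

and the first assertion follows.

The finitely many coefficients of $w$ are ordinary functions on a dense open subset of $\Gamma$. At a point $g$ of this subset, and for small real $h>0$, $\partial$ is an ordinary directional derivative. The $y_j$ and $k_j$ are differentiable in $g$, so (R2) gives

$$|\partial y_j|\le Ch\max_{i<j}|\partial k_i|,\qquad\text{where }\ \partial k_i=w(y_i)e+g'(y_i)\partial y_i.$$

By induction, $|\partial y_j|\le C'h\max_{i<j}|w(y_i)|$. Letting $h\to0$ shows that the relevant coefficients of $\partial y_j$ vanish on a dense subset of $\Gamma$, and hence in $F$. ∎

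Write $\alpha\perp P_k$ if $\int_0^1f\alpha=0$ for all polynomials $f$ of degree at most $k$. If $(\alpha,0)\in\mathcal G_m$ and $m<p$, then applying $\partial$ to (5.1) and using Lemma 5.1 gives $\int_0^1\alpha=0$. By (5.3) we may first multiply by a polynomial, so

$$(\alpha,0)\in\mathcal G_m\quad\text{implies}\quad\alpha\perp P_{p-1-m}. \tag{5.4}$$

For $0\le m<p$, define

$$E_m=\{\zeta:(\alpha,\zeta)\in\mathcal G_m\text{ for some }\alpha\perp P_{p-1-m}\},\qquad D(m)=\dim E_m.$$

The spaces $E_m$ increase with $m$, and $D(m)\le\nu$.

### The growth of $D(m)$

The dimension $d$ enters through the next lemma. It says that pairs may be integrated at a cost of about $D(M)/(d-1)$ orders.

**LEMMA 5.2.** *Suppose that $0\le M<p$, $r\ge0$ and $(d-1)(r+1)>D(M)$. Then there are a nonzero $\theta\in F[\tau]$ of degree at most $r$, and a set $R$ of stages, with the following properties.*

*(a) If $j\in R$, then $\theta(\tau_j)=0$. If $j\notin R$ and $\theta(\tau_j)=0$, then $u_{jl}\ne0$ for some $l$.*

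*(b) If $(\alpha,\zeta)\in\mathcal G_m$ and $m+r+1\le M$, then $(\theta V\alpha,\zeta')\in\mathcal G_{m+r+1}$ for some $\zeta'$. Here $\zeta_j'=0$ whenever $j\in R$ or $\zeta_1=\dots=\zeta_{j-1}=0$.*

**PROOF.** Consider the series

$$w_\beta=\sum_{l=2}^d\beta_l(T)\,u_l,\qquad\beta_l\in\mathcal O[t],\quad\deg\beta_l\le r.$$

They all vanish at $\xi$. The map $\beta\mapsto(w_\beta(y_j))_j$ takes a free $\mathcal O$-module of rank $(d-1)(r+1)$ into $\mathcal O^\nu$. By the Smith normal form, there are bases in which each basis vector is mapped either to zero or to $h^\lambda$ times a basis vector, with different basis vectors in the nonzero images.

If $\lambda\le M$, multiplication by $h^{M-\lambda}$ shows that the constant term of the image basis vector lies in $E_M$. These constant terms are linearly independent, so this happens at most $D(M)$ times. Hence some basis vector $\beta$ satisfies

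$$w_\beta(\xi)=0,\qquad w_\beta(y_j)=o(h^M)\quad(1\le j\le\nu). \tag{5.5}$$

Some coefficient of $\beta$ is a unit of $\mathcal O$, so $\beta(h\tau)$ has order at most $r$ in $h$. Multiplying by a nonnegative power of $h$, which preserves (5.5), we may suppose that

$$\beta_l(h\tau)=h^r(\bar\beta_l(\tau)+o(1)),$$

where the $\bar\beta_l$ have degree at most $r$ and are not all zero. Thus $\chi=\sum_l\bar\beta_l\nabla u_l(0)$ is a nonzero vector polynomial. From

$$\nabla w_\beta=\sum_l\{\beta_l(T)\nabla u_l+\beta_l'(T)\,u_l\nabla T\}$$

we obtain

$$\nabla w_\beta(\xi)=h^r(\chi+o(1)),\qquad\nabla w_\beta(y_j)=O(h^r).$$

If $u_{jl}=0$ for all $l$, then more precisely $\nabla w_\beta(y_j)=h^r(\chi(\tau_j)+o(1))$.

Let $R$ consist of those $j$ for which $\chi(\tau_j)=0$ and all the $u_{jl}$ vanish. Choose $e\in\mathbb Q^d$ so that $\theta=\chi\cdot e$ is nonzero, and $\theta(\tau_j)\ne0$ whenever $\chi(\tau_j)\ne0$. This excludes only finitely many proper subspaces of $\mathbb Q^d$. Property (a) follows.

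To prove (b), take $w$ satisfying (5.2), and apply the derivation in the direction $we$ to (5.5). The series $\tilde w=-\partial w_\beta$ belongs to $\mathcal O[[y]]$, and the chain rule gives

$$\tilde w(\xi)=\nabla w_\beta(\xi)\cdot\partial\xi,\qquad\tilde w(y_j)=\nabla w_\beta(y_j)\cdot\partial y_j+o(h^M).$$

By Lemma 5.1, $\tilde w(\xi)=h^{m+r+1}(\theta V\alpha+o(1))$ and $\tilde w(y_j)=O(h^{m+r+1})$. If $j\in R$, the gradient at $y_j$ is $o(h^r)$. If $\zeta_1=\dots=\zeta_{j-1}=0$, then $\partial y_j=o(h^{m+1})$. In either case $\tilde w(y_j)=o(h^{m+r+1})$, as required. ∎

**LEMMA 5.3.** *Let $b=\lceil\sqrt\nu\,\rceil$, and let $K\ge b$, $m\ge0$ and $r\ge0$ be integers. Suppose that $M=m+r+4K+1<p$ and $(d-1)(r+1)>D(M)$. Then*

$$D(M)-D(m)\ge\omega(m)-r-\frac{3pb}{2K}. \tag{5.6}$$

**PROOF.** Take $\theta$ and $R$ from Lemma 5.2. Let $H\subseteq F^\nu$ consist of the vectors which vanish on $R$, and let

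$$U=\{\zeta\in H:(\alpha,\zeta)\in\mathcal G_m\text{ for some }\alpha\}.$$

The space $U$ contains $E_m\cap H$. By (5.3) it also contains the vector $((\theta f)(\tau_j))_j$ whenever $\deg(\theta f)<\omega(m)$. If this vector lies in $E_m$, then (5.4) gives $\theta f\perp P_{p-1-m}$, so $f=0$ by (3.1). Therefore

$$\dim U\ge\dim(E_m\cap H)+\omega(m)-r. \tag{5.7}$$

The *leading index* of a nonzero vector is the position of its first nonzero component. The number of leading indices which occur in a subspace equals its dimension. Let $\Lambda$ be the set of leading indices which occur in $U$ but not in $E_M\cap H$. Then

$$\dim U\le|\Lambda|+\dim(E_M\cap H).$$

Also $(E_M\cap H)/(E_m\cap H)$ embeds in $E_M/E_m$. In view of (5.7), it is enough to prove that

$$|\Lambda|\le3pb/(2K). \tag{5.8}$$

For each $j\in\Lambda$, choose $(\alpha_j,\zeta^{(j)})\in\mathcal G_m$ such that $\zeta^{(j)}\in H$ has leading index $j$. In particular $j\notin R$. We claim that $\theta(\tau_j)\ne0$. Otherwise some $u_{jl}$ is nonzero, by Lemma 5.2(a). Multiplication by the second pair in (5.3) then gives a vector of $E_M\cap H$ with leading index $j$, which is impossible.

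Divide the stages into $L\le b$ consecutive blocks, each with at most $b$ stages. Let $T_l$ be the set of the $\tau_j$ in block $l$. Let $S_l$ be the span of the $\alpha_j$ for which $j\in\Lambda$ lies in block $l$. For $0\le l\le L$, put

$$X_l=\{\alpha:(\theta\alpha,\zeta)\in\mathcal G_M\text{ for some }\zeta\in H\text{ vanishing on the first }l\text{ blocks}\}.$$

We verify the hypotheses of Theorem 3.1.

Let $(\alpha,\zeta)$ be a nontrivial linear combination of the chosen pairs from block $l$. The leading index $j$ of $\zeta$ lies in $\Lambda$ and in block $l$. Multiplication by $\theta$ gives a pair in $\mathcal G_M$ whose vector lies in $H$ and has the same leading index. If $\alpha\in X_l$, subtraction then gives a pair $(0,\zeta')\in\mathcal G_M$, where $\zeta'\in H$ has leading index $j$. This contradicts the definition of $\Lambda$. Thus $\alpha\notin X_l$, and in particular $\alpha\ne0$. This proves (i), and shows that $\dim S_l\le b$ and $\sum_l\dim S_l=|\Lambda|$.

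Next let $Q=f(\tau)\tilde f(\sigma)$ have degree at most $4K$, and let $(\alpha,\zeta)$ be as above. Multiply the pair by $\tilde f$, apply Lemma 5.2(b), and multiply by $f$. The result is a pair $(\theta V_Q\alpha,\zeta')\in\mathcal G_M$, where $\zeta'\in H$ vanishes on the first $l-1$ blocks. By linearity this proves (ii).

If $f$ or $\tilde f$ vanishes on $T_l$, then $\zeta'$ also vanishes on block $l$. Let $\pi(t)=\prod_{x\in T_l}(t-x)$. Division in each variable shows that any $Q$ vanishing on $T_l\times T_l$ has the form $\pi(\tau)Q_1+\pi(\sigma)Q_2$, where neither term has higher total degree than $Q$. Expanding $Q_1$ and $Q_2$ in monomials proves (iii).

Theorem 3.1 now gives (5.8). ∎

**THEOREM 5.1.** *For fixed $d\ge2$, the ratio $\rho=\nu_d(p)/p$ for regular methods satisfies*

$$\rho^2+\tfrac72\rho\ge\tfrac12(d-1)-O(p^{-1/4})\qquad(p\to\infty). \tag{5.9}$$

**PROOF.** Take a regular method of order $p$ with $\nu=\nu_d(p)$ stages. In this proof $O$ refers to $p\to\infty$, so $\nu=O(p)$ by Theorem 4.1. Put

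$$d'=d-1,\qquad K=\lceil p^{3/4}\rceil,\qquad k=4K+1,\qquad\eta=\frac{3p\lceil\sqrt\nu\,\rceil}{2K}.$$

Then $k$ and $\eta$ are $O(p^{3/4})$, and $K\ge\lceil\sqrt\nu\,\rceil$ for large $p$.

Start with $m_0=0$. Given $m_i$, let $r_i$ be the least nonnegative integer such that

$$m_{i+1}=m_i+r_i+k<p\qquad\text{and}\qquad d'(r_i+1)>D(m_{i+1}).$$

Stop, at $m_I$ say, when no such integer exists. Since $D\le\nu$, we have $r_i\le\nu/d'$ and $p-m_I\le\nu/d'+k$. Write $D_i=D(m_i)$. The minimality of $r_i$ and the monotonicity of $D$ give

$$D_{i+1}\ge d'r_i. \tag{5.10}$$

Let $a_i=\max\{0,\omega(m_i)-r_i-\eta\}$. Then $a_i\le p/2$. Lemma 5.3 gives $a_i\le D_{i+1}-D_i$, so $\sum a_i\le\nu$. By (5.10),

$$D_{i+1}^2-D_i^2\ge D_{i+1}^2-(D_{i+1}-a_i)^2\ge2d'r_ia_i-\tfrac12pa_i.$$

Summing over $i<I$, we obtain

$$2d'\sum r_ia_i\le\nu^2+\tfrac12p\nu. \tag{5.11}$$

On the other hand, $\omega$ has Lipschitz constant $1$. Its mean value on $[m_i,m_{i+1}]$ is therefore at most

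$$\omega(m_i)+\tfrac12(r_i+k)\le a_i+\frac{3\nu}{2d'}+\eta+k,$$

and its mean value on $[m_I,p]$ is at most $\tfrac12(\nu/d'+k)$. Hence

$$\frac{p^2}4=\int_0^p\omega\le\sum(r_i+k)a_i+p\Bigl(\frac{3\nu}{2d'}+\eta+k\Bigr)=\sum r_ia_i+\frac{3p\nu}{2d'}+O(p^{7/4}).$$

Multiplying by $2d'/p^2$ and using (5.11) gives (5.9). ∎

**PROOF OF THEOREM 1.1.** The upper bound is Theorem 4.1. The lower bound is trivial for $d=1$. For $d\ge2$ and large $p$, (5.9) gives

$$\bigl(\rho+\tfrac74\bigr)^2\ge\tfrac12(d-1)+\tfrac{49}{16}-O(p^{-1/4})>\tfrac12d,$$

so $\rho>\sqrt{d/2}-7/4$. ∎

## 6. Comparison with other methods

Table 6.1 gives the bounds on the limit points of $\nu_d(p)/p$ which follow from Theorems 4.1 and 5.1.

**TABLE 6.1.** Evaluations per unit of order for regular methods, as $p\to\infty$

| $d$ | 6 | 11 | 100 | 10000 |
|---|---|---|---|---|
| Lower bound | 0.60 | 1.08 | 5.50 | 68.97 |
| Upper bound | 6.74 | 7.35 | 12.08 | 75.72 |

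In particular, no family of regular methods attains Brent's limiting ratio $1/2$ when $d\ge6$. When $d\ge11$, a regular method of sufficiently high order $p$ needs more than $p$ stages.

A linear method which has order $p$ for all systems is regular in every dimension. Since $d$ is arbitrary in (1.2), we have the following consequence.

**COROLLARY 6.1.** *Let $s(p)$ be the least number of stages of a linear explicit Runge-Kutta method which has order $p$ for all systems. Then $s(p)/p\to\infty$ as $p\to\infty$, and $\nu_d(p)/s(p)\to0$ for each fixed $d$.*

The square-root law depends on the Lipschitz condition. Without it, derivatives can be extracted from almost coincident evaluations, as in the formulae of Ono [12].

**THEOREM 6.1.** *For every $d$ and $p$ there is a method (2.1) with $p$ stages and order $p$ which satisfies (R1), though not necessarily (R2).*

**PROOF.** Let $a_j$ be the Taylor coefficients of $x'(t)$. Put $t_{p-1}=h^p$ and $t_{j-1}=t_j^{\,j+1}$. Compute $\hat a_0=g(x_0)$ and, for $j=1,\dots,p-1$,

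$$\hat a_j=t_j^{-j}\Bigl\{g\Bigl(x_0+\sum_{i<j}\frac{\hat a_it_j^{i+1}}{i+1}\Bigr)-\sum_{i<j}\hat a_it_j^i\Bigr\}.$$

Suppose that $\hat a_i=a_i+O(t_i)$ for $i<j$. These errors are $O(t_j^{j+1})$, so the argument of $g$ is $x(t_j)+O(t_j^{j+1})$, and $\hat a_j=a_j+O(t_j)$. By induction all the errors are $O(h^p)$. Hence

$$x_1=x_0+\sum_{j<p}\frac{\hat a_jh^{j+1}}{j+1}=x(h)+O(h^{p+1}).\qquad∎$$

These formulae multiply errors in the values of $g$ by large negative powers of $h$. Theorem 1.1 shows that, for large $d$ and $p\ge p_0(d)$, a semialgebraic method cannot have so few stages and also satisfy (R2).

Some questions remain. We do not know whether $\nu_d(p)/p$ has a limit for each $d\ge2$, and our bounds are far apart for small $d$. Condition (R1) was used in Section 5 only to obtain expansions in powers of $h^{1/n}$, so the lower bound also holds for methods whose $\phi_j$ are analytic near the points $(0,k,\dots,k)$. We have not proved it under (R2) alone.
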